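# Lower bounds for inverting Poisson-Laguerre tessellations in convex windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cells of a Laguerre tessellation do not determine its weighted generators. For Poisson-Laguerre tessellations with bounded weights, van der Jagt, Jongbloed and Vittorietti gave an inversion procedure which is consistent along the dilates of a centered convex window. We determine how far the condition on the window can be weakened when the data are the cells clipped to it. For absolutely continuous weight measures, the generator of the cell at a uniformly chosen point can be estimated consistently if and only if the bounded convex windows contain two-dimensional discs whose radii tend to infinity. For a weight density of finite mass $\gamma$ and finite Fisher information, the best attainable error in an infinite wire is $\exp(-(\tfrac12+o(1))\gamma\Phi(K))$ as the cross-section $K$ grows. Here $\Phi(K)$ is the least volume of a Voronoi flower of $K$. The same quantity gives a sharp threshold for exact inversion in unbounded convex windows. It also gives the minimax exponent for estimating the weight distribution, over a class of bounded densities, in wires of length exponential in $\Phi(K)$.

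## 1 Introduction

Laguerre tessellations are a standard model for polycrystals and foams. Their basic random version is the Poisson-Laguerre tessellation [5, 7], whose parameter is a weight measure $\mathbb F$. The estimators of $\mathbb F$ in [11] use the weighted generators, whereas an image of a material shows only cells. The tessellation therefore has to be inverted first.

A Voronoi tessellation can be inverted exactly [9]. For Laguerre tessellations the generators are not unique, as Duan et al. [3] showed in the plane. Van der Jagt, Jongbloed and Vittorietti [12] proved that for a generic tessellation of $\mathbb R^d$ the only freedom is a dilation, a translation and a constant added to the weights. In the Poisson case they estimate the dilation and the translation by least squares. Their consistency theorem needs a tightness condition, which they verify for bounded weights and dilates of a centered convex body. It also takes as given that the generators are known up to a single transformation of this kind. No lower bound is given there. The related problem of recovering cells from their volumes and centroids is treated in [1].

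Specimens such as foils and wires are not large in every direction. In this paper we ask which convex windows allow inversion by any method, when the data are the cells clipped to the window. The obstruction is geometric. A cell which cuts through the window lets the generators on its two sides be rescaled separately, and $d+2$ such cells in a row also let them be translated separately. In a wire with cross-section $K$, both events occur about once per length $e^{\gamma\Phi(K)}$ on the logarithmic scale. Here $\gamma$ is the total mass of $\mathbb F$ and $\Phi(K)$ is an explicit volume. We obtain four results.

- For absolutely continuous $\mathbb F$, a sequence of bounded convex windows allows consistent inversion at a uniformly chosen point exactly when it contains two-dimensional discs with radii tending to infinity (Theorem 2). In space, arbitrarily thin plates suffice and wires of fixed thickness do not.
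- For finite, absolutely continuous $\mathbb F$, exact inversion in an unbounded convex window has a sharp threshold at width of order $(\log t)^{1/d}$ at distance $t$ (Theorem 3). This gives convex averaging sequences, in the sense of [12], along which no procedure is consistent for the generator of a fixed cell.
- For densities of finite mass and finite Fisher information, the optimal error in an infinite round wire of radius $r\to\infty$ in $\mathbb R^3$ is $\exp(-(\pi^2+o(1))\gamma r^3)$. Theorem 4 covers all dimensions and convex cross-sections.
- Over a class of bounded densities, the minimax error for $\mathbb F$ saturates at the same exponent, even if the length of the wire is an arbitrarily large fixed power of $e^{\gamma\Phi(K)}$ (Theorem 5). With known generators it does not saturate.

The lower bounds for the generators hold even if $\mathbb F$ is known.

Section 2 fixes notation. Section 3 describes all configurations which produce the same clipped cells. Section 4 constructs an estimator, and Section 5 gives the construction behind the lower bounds. The main theorems are in Section 6 and open questions are in Section 7. The longer proofs are collected in Section 8.

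## 2 Preliminaries

Throughout, $d\ge2$. We write $\nu_d$ for Lebesgue measure, $B(x,r)$ for an open ball, $\kappa_d=\nu_d(B(0,1))$, and $e_1,e_2$ for the first two unit vectors. Points are split as $y=(y_1,y^\perp)\in\mathbb R\times\mathbb R^{d-1}$. A *window* is a non-empty open convex set, possibly unbounded. The letter $c$ denotes positive constants which may change from line to line. Unless stated otherwise they depend only on $d$ and $\mathbb F$.

### 2.1 Poisson-Laguerre tessellations

A generator $p=(x,h)\in\mathbb R^d\times\mathbb R$ has *power* $\rho_p(y)=\|y-x\|^2+h$. Its cell $C(p,\varphi)$ in a configuration $\varphi$ is the set where $\rho_p$ is minimal among the powers of the points of $\varphi$.

The map $p\mapsto\ell_p:=\rho_p-\|\cdot\|^2$ is a bijection onto the affine functions. For affine $g$ we may therefore define $T_gp$ by $\rho_{T_gp}=\rho_p+g$. A constant $g$ is simply added to the weight, and
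$$T_g(x,h)=(x+se_2,\;h-2sx_2-s^2)\qquad\text{if } g(y)=-2sy_2. \tag{1}$$
The map (1) preserves Lebesgue measure, $x_1$ and $\|x^\perp\|^2+h$.

We call $\varphi$ *generic* if it satisfies the regularity and general position conditions of [12, Section 2.2]. We use only the following consequences. The non-empty cells are polytopes forming a locally finite face-to-face tessellation, each $k$-face lies in $d-k+1$ cells, cells which meet share a facet, and no three locations are collinear.

Let $\mathbb F$ be a non-zero measure on $(0,\infty)$ with $F(z):=\mathbb F((0,z])<\infty$ for all $z$, and put $\gamma=F(\infty)\in(0,\infty]$. Let $\eta$ be a Poisson process with intensity $\nu_d\times\mathbb F$. It is almost surely generic [5, 11, 12]. Put $\psi(y)=\min_{p\in\eta}\rho_p(y)$, and let $(X(y),H(y))$ be the minimizer. Then
$$S(t):=\mathbb P(\psi(y)>t)=\exp\Big(-\kappa_d\int_0^t(t-h)^{d/2}\,\mathrm dF(h)\Big), \tag{2}$$
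which is at most $e^{-ct^{d/2}}$ for large $t$. Since weights are positive, the event $\{\psi(y)\le r^2\}$, and the minimizer on that event, depend only on the points located in $B(y,r)$. Weights can be recovered only up to a constant, so we aim for $h-\mu_F$, where $\mu_F=\mathbb E\psi(0)$.

An *estimator in $W$* is a measurable function of the collection of non-empty sets $C(p,\eta)\cap W$. Our lower bounds concern
$$\beta(W,y,\varepsilon)=\sup_{\hat x}\mathbb P\big(\|\hat x-X(y)\|<\varepsilon\big).$$
The supremum is over all estimators in $W$, which may depend on $y$ and $\mathbb F$.

We call a density $f$ of $\mathbb F$ *regular* if $\sqrt f$, extended by zero, lies in the Sobolev space $H^1(\mathbb R)$. This means finite mass and finite Fisher information. Log-normal densities are an example.

### 2.2 Voronoi flowers

The Voronoi flower of a bounded set $A$ is $\bigcup_{y\in A}B(y,\|y\|)$. Its radial function is $2s_A(\theta)_+$, where $s_A$ is the support function. Its volume is therefore
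$$V(A)=\frac{2^d}{d}\int_{\mathbb S^{d-1}}s_A(\theta)_+^d\,\mathrm d\theta. \tag{3}$$
If $r=\sup_{y\in A}\|y\|$, then $\kappa_dr^d\le V(A)\le\kappa_d(2r)^d$. Flowers are a classical tool for Poisson-Voronoi cells [13]. Calka, Demichel and Enriquez [2] use them to study planar cells which contain a given convex body.

For bounded $K\subset\mathbb R^{d-1}$ define
$$\Phi(K)=\min_{u\in\mathbb R^{d-1}}V\big(\{0\}\times(K-u)\big),$$
and let $u_K$ be a minimizer. For unbounded $K$ put $\Phi(K)=\infty$. By the bounds on $V$, the quantity $\Phi(K)$ is of order $(\operatorname{diam}K)^d$, and $K$ lies within distance $2\operatorname{diam}K$ of $u_K$.

The minimized function is convex, so we may take $u_K=0$ when $K=-K$. For $d=2$ and $K=(-r,r)$ the flower consists of two discs, and $\Phi(K)=2\pi r^2$. For $d=3$ and a disc of radius $r$ it is a horn torus, and $\Phi(K)=2\pi^2r^3$.

**Lemma 1.** *If $A$ is bounded and $\{y^\perp:y\in A\}\supset K$, then $V(A-x)\ge\Phi(K)$ for every $x\in\mathbb R^d$.*

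*Proof.* The average of $s_{A-x}$ at $(\theta_1,\theta^\perp)$ and $(-\theta_1,\theta^\perp)$ is at least $\sup_{u\in K}\langle u-x^\perp,\theta^\perp\rangle$. Now use (3) and the fact that $t\mapsto t_+^d$ is convex and increasing. ∎

**Lemma 2.** *Let $0<\gamma'<\gamma$. For all large $v$, with probability at least $1-e^{-\gamma'v}$, every $(x,h)\in\eta$ whose cell $C$ meets $B(0,1)$ satisfies $V(C-x)<v$.*

We prove Lemma 2 in Section 8.

## 3 The overparameterization of clipped Laguerre tessellations

Let $\varphi$ be generic and let $W$ be a window. Let $C_i$, $i\in I$, be the cells meeting $W$, with generators $p_i$. Join $i$ and $j$ by an edge if $C_i\cap C_j\cap W\ne\emptyset$. This graph is connected, and its edges correspond to the facets meeting $W$. Two edges belong to the same *block* if they are equal or lie on a common simple cycle. A cell belongs to a block if one of its edges does.

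**Theorem 1.** *A configuration $\varphi'=\{p_i'\}_{i\in I}$ satisfies $C(p_i',\varphi')\cap W=C_i\cap W$ for all $i$ if and only if there are numbers $\lambda_B>0$, one for each block $B$, such that*
$$\ell_{p_i'}-\ell_{p_j'}=\lambda_B(\ell_{p_i}-\ell_{p_j})\qquad\text{for every edge } ij \text{ of } B. \tag{4}$$
*The numbers $\lambda_B$ and one of the generators may be chosen freely, and they determine $\varphi'$.*

*Proof.* Suppose the clipped cells agree. For an edge $ij$, the two differences in (4) vanish on the same hyperplane and are negative on the same side of it. They are thus proportional, with some ratio $\lambda_{ij}>0$. If three cells share a $(d-2)$-face meeting $W$, add their three relations. The three locations are not collinear, so the three ratios are equal.

Now take a simple cycle. Draw a closed polygon in $W$ which crosses each facet of the cycle once and crosses no other facet. Join its vertices to a point of $W$ to obtain a fan of triangles in $W$. After a small perturbation the triangles and their sides are transversal to all faces.

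Fix a cell $C_i$ of the cycle and a number $\lambda$. The facets $ij$ with $\lambda_{ij}=\lambda$ cut the triangles in finitely many segments, which have an even number of end points in total. End points on a $(d-2)$-face come in pairs, because that face lies in two facets of $C_i$ with equal ratios. End points on a side shared by two triangles also come in pairs. Hence the polygon crosses an even number of these facets. It crosses just two facets of $C_i$, so these two have the same ratio. The ratio is therefore constant on the cycle, which gives (4).

Conversely, assume (4). The function equal to $\ell_{p_i'}$ on $C_i\cap W$ is continuous and has a strictly concave kink across every facet. It is concave along generic segments, and so on $W$. Hence it equals $\min_i\ell_{p_i'}$ there, and the kinks show that $\ell_{p_i'}$ attains this minimum only on $C_i\cap W$.

Finally, each simple cycle lies in one block. The right-hand sides of (4) thus sum to zero around every cycle, so (4) can be solved uniquely starting from one generator. ∎

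On a single block, (4) says that $\ell_{p_i'}=\lambda\ell_{p_i}+g$ for one affine function $g$. These are the transformations of [12, Theorem 2].

**Remark 1.** In a bounded window with $b$ blocks the ambiguity has dimension $d+1+b$. The extension to bounded domains suggested in [12, Remark 3] therefore requires $b\le1$. It fails for three cells cut from a rectangle by two disjoint chords. The step with three cells is taken from [12]. It is also the classical triangle argument for indecomposable polytopes [10]; see [8] for the associated cycle equations.

## 4 Inverting Poisson-Laguerre tessellations along a segment

We identify an interval with the corresponding segment of the first coordinate axis. By stationarity, this axis almost surely crosses facets transversally and meets no lower-dimensional face. We call a segment in $W$ *linked* if it crosses at least one facet and all facets it crosses lie in one block.

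### 4.1 Linked segments

**Lemma 3.** *Let $0<\gamma'<\gamma$ and let $v$ be large. Suppose that $K\ni0$ is convex, $\Phi(K)\ge v$ and $[t_1-v,t_2+v]\times K\subset W$. With probability at least $1-(t_2-t_1+1)e^{-\gamma'v}$, every subsegment of $[t_1,t_2]$ of length at least $v$ is linked.*

*Proof.* By Lemma 2, with this probability every cell $C$ meeting $[t_1,t_2]$ has $V(C-x)<v$. Its diameter is then less than $2(v/\kappa_d)^{1/d}\le v$. By Lemma 1 it misses the line $\mathbb R\times\{u\}$ for some $u\in K$.

The boundary of the rectangle $[t_1-v,t_2+v]\times[0,u]$ lies in $W$ and meets $C$ only on the axis. It connects the two neighbors of $C$ along the axis while avoiding $C$. The facets through which the axis enters and leaves $C$ therefore lie on a simple cycle. ∎

### 4.2 Definition and accuracy of an estimator

Suppose that $[R,2R]$ is linked, with block $B$. By Theorem 1 the observation determines the class of all families $\ell_{p_i'}=\lambda\ell_{p_i}+g$ on $B$. For such a family, let $p'(t)=(x'(t),h'(t))$ be the generator of the cell containing $te_1$. Our estimator is the family which satisfies
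$$\int_R^{2R}t^k\rho_{p'(t)}(te_1)\,\mathrm dt=0\quad(k=0,1,2),\qquad \int_R^{2R}x'(t)^\perp\,\mathrm dt=0. \tag{5}$$
These are $d+2$ linear equations in $(\lambda,g)$, and they do not involve $\mathbb F$. We write $(\hat x,\hat h)$ for the resulting estimate of a generator $(x,h)$ of $B$. Where the construction fails, the estimate is set to zero.

Let $\mu_F+a_0+a_1t/R+a_2t^2/R^2$ be the least-squares quadratic approximation of $\psi(te_1)$ on $[R,2R]$. Let $\bar u$ be the average of $X(te_1)^\perp$ over this interval, and put $\Delta_R=|a_0|+|a_1|+|a_2|+\|\bar u\|$.

**Lemma 4.** *We have $\mathbb E\Delta_R^2\le c/R$. Suppose that $R\ge2$, $\Delta_R\le1$ and $[R,2R]$ is linked. Then every generator of its block with $\|x\|\le3R$ and $|h-\mu_F|\le R^2$ satisfies*
$$\|\hat x-x\|\le c\Delta_R,\qquad |\hat h-(h-\mu_F)|\le c\Delta_R(1+\|x^\perp\|).$$

*Proof.* The processes $\psi(te_1)-\mu_F$ and $X(te_1)^\perp$ are stationary and centered, the second by symmetry. Take two arguments at distance $2r$, and multiply the values there by the respective indicators of $\{\psi\le r^2\}$. The results are independent, and by (2) the $L^2$ error decays faster than any power of $r$. The covariances are therefore integrable. Each of $a_0,a_1,a_2,\bar u$ is an average of one of these processes against a fixed polynomial in $t/R$, which proves the first claim.

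We have $\rho_{p'(t)}(te_1)=\lambda\psi(te_1)+(1-\lambda)t^2+g(te_1)$ and $x'=\lambda x-\nabla g/2$. Solving (5) gives $\lambda=(1-a_2/R^2)^{-1}$ and, with $k=(a_1/(2R),-\bar u)$,
$$\hat x=\lambda(x+k),\qquad \hat h=\lambda(h-\mu_F-a_0)+\lambda(1-\lambda)\|x\|^2-\lambda^2\big(2\langle x,k\rangle+\|k\|^2\big).$$
The bounds follow from $|\lambda-1|\le2\Delta_R/R^2$. ∎

## 5 A lower bound for all inversion procedures

Fix $h_*>0$ in the support of $\mathbb F$ and a bounded convex set $K\ni0$ in $\mathbb R^{d-1}$. Put $w=\max\{1,\operatorname{diam}K\}$ and $m=d+1$.

### 5.1 Gates

For an integer $t_0$, we call $[t_0,t_0+m]\times K$ the *plug* at $t_0$. Near it we use the coordinates
$$y=(t_0+a,\;u_K+wb),\qquad p=\big((t_0+\xi,\;u_K+\zeta/w),\,h\big).$$
On $\mathbb R\times K$ we have $\|b\|\le2$ and
$$\rho_p(y)=w^2\|b\|^2+(a-\xi)^2-2\langle\zeta,b\rangle+\|\zeta\|^2/w^2+h.$$

A *chain* is a tuple $(p_0,\dots,p_m)$ of generators. Its differences are $g_j=\rho_{p_j}-\rho_{p_{j-1}}$. In the *reference chain*, $p_j$ has $\xi=j$ and $h=h_*$. The first $(j-2)_+$ coordinates of its $\zeta$ equal $1/20$, and the others vanish. For this chain
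$$g_1=1-2a,\qquad g_2=3-2a,\qquad g_j=2j-1-2a-\frac{b_{j-2}}{10}+\frac1{400w^2}\quad(j\ge3).$$
These functions form a basis of the affine functions, with determinant independent of $w$.

By compactness in $w^{-2}\in[0,1]$, there are constants $0<\delta_0<\frac12\min\{h_*,\frac14\}$ and $A$ such that every chain whose coordinates are within $2\delta_0$ of the reference chain has the following properties.

- **(G1)** The $g_j$ form a basis of the affine functions of $(a,b)$, with determinant bounded away from zero.
- **(G2)** For $\|b\|\le2$, the function $g_j$ is strictly decreasing in $a$ and vanishes within distance $1/4$ of $a=j-1/2$.
- **(G3)** On the plug, $\rho_{p_j}\le w^2\|b\|^2+A$ for all $j$.

Let $U_j$ be the set of generators whose coordinates are within $\delta_0$ of the $j$-th reference point. Let $O$ be the union of the unit lattice cubes which meet
$$\{x:\|y-x\|^2\le w^2\|b\|^2+A+1\text{ for some } y\text{ in the plug}\}.$$
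The *hole* at $t_0$ is $O\times(0,4w^2+A+1]$. By (G3) it contains every $U_j$. Also by (G3), on the plug the power of a positively weighted point outside the hole exceeds that of every chain point by at least $1$.

A configuration has a *gate* at $t_0$ if it has one point in each $U_j$ and no other point in the hole. Let $q>0$ be the probability that $\eta$ has a gate at $t_0$.

To bound $q$, place the origin at $(t_0,u_K)$. Each $x\in O$ satisfies $\|x-(0,u)\|\le\|u\|+c$ for some $u\in K-u_K$. Hence $\|x\|^2\le2\langle x^\perp,u\rangle+cw$, so $\|x\|$ exceeds the radial function of the optimal flower by at most $c\sqrt w$. It follows that $O$ lies within distance $cw$ of the plug and that $\nu_d(O)\le\Phi(K)+cw^{d-1/2}$. Each $U_j$ has intensity $cw^{1-d}$. Therefore
$$q\ge\exp\big(-\gamma\Phi(K)-cw^{d-1/2}\big)\qquad\text{if }\gamma<\infty. \tag{6}$$
This matches the exponent of Lemma 3. To leading order, a whole gate costs no more than one separating cell.

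### 5.2 Moving the generators between two gates

Let $g(y)=z-2sy_2$ and put $|g|=|z|+|s|w$. By (G1) we can write $g=\sum_k\sigma_kg_k$ with $|\sigma_k|\le c|g|$. Define two maps on chains by
$$\Gamma_g^+:\ \rho_{p_j}\mapsto\rho_{p_j}+\sum_{k\le j}\sigma_kg_k,\qquad \Gamma_g^-:\ \rho_{p_j}\mapsto\rho_{p_j}+\sum_{k>j}\sigma_kg_k.$$
The first fixes $p_0$ and applies $T_g$ to $p_m$. The second fixes $p_m$ and applies $T_g$ to $p_0$. They multiply $g_j$ by $1\pm\sigma_j$.

In the coordinates $(\xi,\zeta,h)$ these maps depend smoothly on the chain, on the coefficients of $g$ in $(a,b)$, and on $w^{-2}\in[0,1]$. They are the identity for $g=0$.

**Lemma 5.** *There is a constant $c_0>0$ with the following property. Let $\varphi\subset\mathbb R^d\times(0,\infty)$ be generic, with gates at $t_-<t_+$ whose holes are disjoint. Call a point of $\varphi$ inner if $t_-+1<x_1<t_++1$ and it is in neither chain. Let $\mathcal M$ be a set of inner points such that the power of every other inner point exceeds the minimal power by at least $1$ on $[t_-+m,t_+]\times K$.*

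*For $|g|\le c_0$, apply $T_g$ to $\mathcal M$, $\Gamma_g^+$ to the left chain and $\Gamma_g^-$ to the right chain. Then, within $\mathbb R\times K$:*

1. *Every generator has the same cell before and after this move.*
2. *On each plug only its chain has cells. Between the plugs only $\mathcal M$ and the two facing chain ends have cells.*
3. *To the right of the second plug, each moved point has larger power than the last point of the right chain, both before and after the move.*

*Proof.* For small $c_0$ the moved chains still satisfy (G1)–(G3). By (G2), the first point of a chain has strictly the least power in that chain to the left of its plug, and the last point to the right. Off its plug, a chain may thus be replaced by one end point.

A point outside the hole at $t_0$ loses to the chain by at least $1$ on the plug. Moreover, $\rho_p-\rho_{p'}$ increases with $y_1$ when $x_1<x_1'$. If such a point has $x_1\le t_0+1$, it therefore loses by at least $1$ to the last chain point everywhere to the right of the plug. If it has $x_1\ge t_0+1$, it loses by at least $1$ to the first chain point everywhere to the left.

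Together with the assumption on $\mathcal M$, this proves statements 2 and 3 before the move. It also shows that only unmoved points have cells in the two unbounded parts of the wire. For small $c_0$, the powers in these comparisons change by less than $1/2$, so the same conclusions hold after the move.

Between the plugs, the same function $g$ is added to all competing powers. On the plugs, the $g_j$ are multiplied by positive numbers. Hence no cell changes. ∎

This move gives the following bound, which is proved in Section 8.

**Proposition 1.** *Suppose that $\mathbb F$ has a density $f$. There is a constant $c$ such that the following holds. If $t\ge cw^2$ and $W\ni0$ is a window with $W\cap\{y_1\le t\}\subset\mathbb R\times K$, then for all $J\in\mathbb N$ and $\varepsilon>0$,*
$$\beta(W,0,\varepsilon)\le\frac1J+\frac2t+\tau_{K,t}(2J\varepsilon)+c\sqrt{\frac{w}{tq}}. \tag{7}$$
*The last term may be omitted if $W\subset\{|y_1|\le t/8\}$.*

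*For fixed $K$ and $t$, we have $\tau_{K,t}(s)\to0$ as $s\downarrow0$. If $f$ is regular, then $\tau_{K,t}(s)\to0$ also along every sequence with $t\to\infty$, $w\le\log t$ and $s^2t(\log t)^{d+1}\to0$.*

## 6 Consistency and optimal rates

### 6.1 Windows which allow inversion

Let $r(W)$ be the supremum of the radii of the two-dimensional discs contained in $W$.

**Theorem 2.** *Let $(W_n)$ be bounded windows, and let $Y_n$ be uniform on $W_n$ and independent of $\eta$.*

1. *If $r(W_n)\to\infty$, there are estimators $(\hat X_n(y),\hat H_n(y))$ in $W_n$ such that, for every $\mathbb F$, both $\hat X_n(Y_n)-X(Y_n)$ and $\hat H_n(Y_n)-H(Y_n)+\mu_F$ tend to zero in probability.*
2. *If $\sup_nr(W_n)<\infty$ and $\mathbb F$ is absolutely continuous, then $\sup_n\sup_{y\in W_n}\beta(W_n,y,\varepsilon)\to0$ as $\varepsilon\downarrow0$.*

*In particular, for absolutely continuous $\mathbb F$, the location $X(Y_n)$ can be estimated consistently if and only if $r(W_n)\to\infty$.*

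*Proof.* (1) Take a disc in $W_n$ with center $o_n$ and radius $r_n\to\infty$. By convexity, each $y\in o_n+(1-r_n^{-1/2})(W_n-o_n)$ is the center of a parallel disc of radius $\sqrt{r_n}$ in $W_n$. These points fill a fraction of $W_n$ tending to one.

Choose coordinates with origin $y$ and with this disc in the plane of $e_1,e_2$. With $R=\sqrt{r_n}/4$, the disc contains $[-R,3R]\times K$, where $K$ is a segment of length $R$ starting at $0$. By Lemma 3 with $v=R$, both $[0,2R]$ and $[R,2R]$ are linked with probability tending to one. Now apply Lemma 4.

(2) Put $r=\sup_nr(W_n)$. The second largest semi-axis of the John ellipsoid of $W_n$ is at most $r$. By John's theorem, $W_n$ lies within distance $dr$ of a line, and hence within $2dr$ of the parallel line through $y$. By motion invariance, (7) applies with one fixed ball $K$. Let $\varepsilon\to0$, and then $t,J\to\infty$.

The last assertion follows by applying part 2 to a subsequence. ∎

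An unbounded window contains a ray, and we choose coordinates in which this ray is $\{te_1:t\ge0\}$. The sections $K_t=\{u:(t,u)\in W\}$ then increase with $t$. Put
$$\alpha=\liminf_{t\to\infty}\frac{\Phi(K_t)}{\log t}.$$

**Theorem 3.** *Let $W$ be an unbounded window.*

1. *Let $\mathbb F$ be arbitrary and $\alpha>1/\gamma$. Almost surely, one block contains all but finitely many cells on the ray. For every generator of this block, the estimator (5) converges to $(x,h-\mu_F)$ as $R=2^k\to\infty$.*
2. *Let $\mathbb F$ be finite and absolutely continuous, and $\alpha<1/\gamma$. Then $\beta(W,y,\varepsilon)\to0$ as $\varepsilon\downarrow0$, for every $y\in W$.*

*Proof.* (1) Choose $\alpha'<\alpha$ and $\gamma'<\gamma$, both positive, with $\alpha'\gamma'>1$. Apply Lemma 3 to $[2^k,2^{k+2}]$, with $K=K_{2^{k-1}}$ and $v=\alpha'\log2^k$. The exceptional probabilities are summable. So almost surely, for large $k$, these segments and their successive overlaps are linked, and they all determine the same block. Since $\sum_k\mathbb E\Delta_{2^k}^2<\infty$, Lemma 4 gives the convergence.

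(2) Translating $W$ does not change $\alpha$, so we may take $y=0$. For some $\delta>0$ there are arbitrarily large $t$ with $\gamma\Phi(K_t)\le(1-\delta)\log t$. For $K=K_t$ we then have $w=O((\log t)^{1/d})$, and (6) gives $tq/w\ge t^{\delta-o(1)}$. In (7), let $\varepsilon\to0$, and then $t,J\to\infty$. ∎

**Example 1.** Let $\mathbb F$ be finite and absolutely continuous, and consider the convex set
$$W=\{y:y_1>1,\ \|y^\perp\|^d<a\log y_1\}.$$
The threshold is $a=1/(2\pi\gamma)$ for $d=2$ and $a=1/(2\pi^2\gamma)$ for $d=3$. The truncations $W\cap\{y_1<n\}$ increase and have inradii tending to infinity, so their closures form a convex averaging sequence. Below the threshold, no procedure is consistent along this sequence for the generator of the cell at any fixed point.

### 6.2 Estimation of the generators in a wire

Let $\gamma<\infty$. Consider the wires $W_n=(-l_n,l_n)\times K_n$, where $l_n\in(0,\infty]$ and $K_n\ni0$ is bounded, open and convex. Assume that
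$$\Phi(K_n)\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\log l_n}{\Phi(K_n)}>0. \tag{8}$$
Define the *effective length*
$$N_n=\min\{l_n,\ e^{\gamma\Phi(K_n)}\}.$$
By (8), $\operatorname{diam}K_n$ is of order $(\log N_n)^{1/d}$.

**Theorem 4.** *Assume (8) and let $0<\delta<1/2$. For every $\mathbb F$ of mass $\gamma$,*
$$\beta\big(W_n,0,N_n^{-1/2+\delta}\big)\to1,$$
*and this is attained by an estimator which depends on $\mathbb F$ only through $\gamma$. If $\mathbb F$ has a regular density, then*
$$\beta\big(W_n,0,N_n^{-1/2-\delta}\big)\to0.$$

*Proof.* Take $R=N_n^{1-\delta}$. Apply Lemma 3 with $v=\Phi(K_n)$ and $\gamma'>(1-\delta)\gamma$. Both $[0,2R]$ and $[R,2R]$ are linked with probability tending to one. By Lemma 4 the error is $O_{\mathbb P}(R^{-1/2})$.

For the lower bound, use (7) with $t=N_n^{1+\delta}$ and $\varepsilon=N_n^{-1/2-\delta}$. If $N_n=e^{\gamma\Phi(K_n)}$, the last term tends to zero by (6). If $N_n=l_n$, it may be omitted. Since $\varepsilon^2t=N_n^{-\delta}$, the third term tends to zero for each fixed $J$. Finally let $J\to\infty$. ∎

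For an infinite strip of half-width $r$ in the plane, the optimal error is thus $\exp(-(\pi+o(1))\gamma r^2)$. For an infinite round wire of radius $r$ in space it is $\exp(-(\pi^2+o(1))\gamma r^3)$.

### 6.3 Estimation of $F$

A long wire contains many stretches between gates, and one might expect their errors to average out when $F$ is estimated. In the minimax sense they do not.

Let $\mathcal F$ be the class of $F$ with total mass $\gamma$ and a density $f\le5\gamma$ supported in $[0,1]$. As $F$ is identifiable only up to a shift, we use the pseudometric
$$\operatorname{dist}(G,F)=\inf_z\sup_h|G(h+z)-F(h)|.$$

**Theorem 5.** *Assume (8) and $\log l_n=O(\Phi(K_n))$, and let $0<\delta<1/2$. There are estimators $\hat F_n$ in $W_n$ with*
$$\sup_{F\in\mathcal F}\mathbb P_F\big(\operatorname{dist}(\hat F_n,F)>N_n^{-1/2+\delta}\big)\to0, \tag{9}$$
*and all estimators $\hat F_n$ in $W_n$ satisfy*
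$$\liminf_{n\to\infty}\sup_{F\in\mathcal F}\mathbb P_F\big(\operatorname{dist}(\hat F_n,F)>N_n^{-1/2-\delta}\big)\ge\tfrac12. \tag{10}$$
*If the generators of the observed cells are also given, then (9) can be attained with $l_n$ in place of $N_n$.*

The proof is in Section 8.

## 7 Concluding remarks

In a wire, the accuracy of inversion is governed by the length over which the cells remain linked. Lemma 3 and the gates of Section 5 identify this length up to a factor $e^{o(\Phi(K))}$. Some assumption such as absolute continuity is needed for the lower bounds, since equal weights give a Voronoi tessellation.

We have not settled the critical case $\alpha=1/\gamma$ of Theorem 3, nor the lower-order factors in Theorems 4 and 5. For densities with jumps, Theorems 2 and 3 apply, but the exponent in Theorem 4 may be different. Our lower bounds concern clipped cells. They do not cover the idealized scheme of [12] in which boundary cells are seen in full.

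## 8 Additional proofs

*Proof of Lemma 2.* Fix $M$ with $F(M)>\gamma'$ and a small $\varepsilon>0$. Let the cell $C$ of $(x,h)$ meet $B(0,1)$, with $k\le V(C-x)<k+1$ for a large integer $k$. Then $r=\max_{y\in C}\|y-x\|$ is of order $k^{1/d}$.

For $y\in C$, no point of weight at most $M$ is located in $B(y,\|y-x\|-\sqrt M)$. Such a point would have power less than $\|y-x\|^2$ at $y$.

Take an $\varepsilon r$-net of $C$ whose size is bounded in terms of $\varepsilon$ and $d$. By (3), the balls $B(y,\|y-x\|)$ centered at the net cover a volume of at least $k-c\varepsilon r^d$. Round their centers to $\mathbb Z^d$. Reduce their radii by $\sqrt M+\sqrt d$ and round down, discarding empty balls. This loses a volume $O_{\varepsilon,M}(r^{d-1})$.

Hence one of $k^{O_\varepsilon(1)}$ deterministic sets, each of volume at least $(1-c\varepsilon)k$, contains no point of weight at most $M$. This has probability at most $k^{O_\varepsilon(1)}\exp(-F(M)(1-c\varepsilon)k)$. Choose $\varepsilon$ with $F(M)(1-c\varepsilon)>\gamma'$ and sum over $k\ge\lfloor v\rfloor$. ∎

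*Proof of Proposition 1.* Fix an estimator $\hat x$, and let $\mathcal A$ be the event $\|\hat x-X(0)\|<\varepsilon$.

*Step 1: planting two gates.* Choose $M\ge t/(cw)$ integer sites in each of $[-t/2,-t/4]$ and $[3t/4,t-m]$, with all holes disjoint. Pick one site uniformly on each side and condition on gates at both.

The resulting mixture has density $Z_-Z_+$ with respect to the law of $\eta$, where $MqZ_-$ and $MqZ_+$ are independent binomial variables with parameters $M$ and $q$. Since $\mathbb E|Z_-Z_+-1|\le2(Mq)^{-1/2}$, this change of measure costs at most the last term of (7).

It therefore suffices to work under the law $\tilde{\mathbb P}$ conditioned on gates at two fixed sites $t_-,t_+$. Under this law the two chains and the Poisson process outside the two holes are independent.

*Step 2: a good event.* For each integer $k$ with $|k|\le t+1$, consider the ball of radius $\log t$ centered at $ke_1+(cw+\log t)e_2$. Here $c$ is chosen so that these balls avoid the holes. Let $E$ be the event that each ball contains a point of weight at most $2h_*$. As $d\ge2$, we have $\tilde{\mathbb P}(E^c)\le1/t$ for large $t$.

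Put $D=c_1(w+\log t)^2$ with a large constant $c_1$. On $E$ we have $\psi+1\le(\sqrt D-w)^2$ on $[-t,t]\times K$. A point with $h>0$ and $\|x^\perp\|^2+h>D$ has power at least $(\sqrt D-w)^2$ on $\mathbb R\times K$, by the triangle inequality for $(x^\perp,\sqrt h)$. So on $E$, Lemma 5 applies to the set $\mathcal M$ of non-chain points in
$$Q=\{(x,h):t_-+1<x_1<t_++1,\ \|x^\perp\|^2+h\le D\}.$$
Taking the constant in the condition $t\ge cw^2$ large, we may assume $t\ge4D$.

If $W\subset\{|y_1|\le t/8\}$, all points in the holes have power greater than $D$ on $W$. On $E$, resampling the holes then changes neither the observation nor $X(0)$. In this case passing to $\tilde{\mathbb P}$ costs only $1/t$.

*Step 3: the move is invisible.* Let $\eta_s$ be the result of the move in Lemma 5 with $g=-2sy_2$ and $|s|w\le c_0$. On $E$, the cells in $W\cap\{y_1\le t\}$ do not change, and $X(0)$ becomes $X(0)+se_2$.

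Now let $y\in W$ with $y_1>t$. Let $p^*$ be the last point of the right chain, and let $p$ be a moved point, before or after the move. We have $|x_1|\le x_1^*-1/2$, so
$$\rho_p(0)\le(x_1^*-1/2)^2+D<\rho_{p^*}(0).$$
The segment from $0$ to $y$ crosses $\{t\}\times K$, where $\rho_p-\rho_{p^*}>0$ by Lemma 5. This affine function is negative at $0$, so it is positive at $y$. Thus moved points have no cells in $W\cap\{y_1>t\}$, and the whole observation is unchanged.

*Step 4: the cost of the move.* Let $\tau_{K,t}(s)$ be the supremum of the total variation distance between the laws of $\eta$ and $\eta_{s'}$ under $\tilde{\mathbb P}$, over $|s'|\le s$ and over pairs of sites. Put $\tau_{K,t}(s)=1$ if $sw>c_0$.

In the coordinates $(\xi,\zeta,h)$, each chain has a fixed integrable density. The maps $\Gamma_g^\pm$ tend to the identity in $C^1$ as $sw\to0$, uniformly in $K$. Approximating the density in $L^1$ by continuous functions shows that the contribution of the chains then tends to zero.

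Let $\mathcal O$ be the union of the two holes. The set $\mathcal M$ is a Poisson process with integrable intensity $k(x,h)=f(h)\mathbf 1_{Q\setminus\mathcal O}(x,h)$. Poisson laws with intensities $k$ and $k'$ have Hellinger affinity $\exp(-\frac12\|\sqrt k-\sqrt{k'}\|_2^2)$. Their total variation distance is thus at most $\|\sqrt k-\sqrt{k'}\|_2$. As $T_g$ preserves Lebesgue measure, the contribution of $\mathcal M$ is at most $\|\sqrt k-\sqrt k\circ T_g\|_2$. For fixed $K$ and $t$ this tends to zero with $s$.

Suppose that $f$ is regular. Then $f$ is bounded, and $\int(\sqrt{f(h+z)}-\sqrt{f(h)})^2\,\mathrm dh\le cz^2$. The set $Q$ is invariant under $T_g$. The relevant locations fill a volume of at most $ctD^{(d-1)/2}$, and by (1) the weights there change by at most $cs\sqrt D$.

Moreover, $\mathcal O$ consists of $O(w^d)$ boxes of height $O(w^2)$. It therefore differs from $T_g^{-1}\mathcal O$ by a set of volume $O(sw^{d+2})$. Hence
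$$\|\sqrt k-\sqrt k\circ T_g\|_2^2\le c\big(s^2tD^{(d+1)/2}+sw^{d+2}\big),$$
which gives the second claim about $\tau_{K,t}$.

*Step 5: conclusion.* We may assume $2J\varepsilon w\le c_0$, since otherwise (7) is trivial. On $E$, the statement $\eta_s\in\mathcal A$ means $\|\hat x-X(0)-se_2\|<\varepsilon$. For $s=0,2\varepsilon,\dots,2(J-1)\varepsilon$ these events are disjoint. Each has probability at least $\tilde{\mathbb P}(\mathcal A)-\tau_{K,t}(2J\varepsilon)-1/t$. Summing over the $J$ values of $s$ gives (7). ∎

*Proof of Theorem 5.* Write $N=N_n$. The constants in Lemmas 2–4 can be chosen uniformly over $\mathcal F$, since $F(1)=\gamma$ on this class.

*The upper bound.* Take $R=N^{1-\delta}$. Place points $y^j$ on $[0,2R]$ with spacing $\log N$, and put $Z_j=X(y^j)-y^j$ and $H_j=H(y^j)$. By (2), with probability tending to one, $\psi(y^j)\le(\log N)^2/4$ for all $j$. By the locality noted after (2), the pairs $(Z_j,H_j)$ can be coupled to agree with an independent sample with probability tending to one.

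By the Mecke equation [6, Theorem 4.1], each pair has law $S(\|x\|^2+h)\,\mathrm dx\,\mathrm dF(h)$. This formula also underlies the estimators in [11]. For a Lipschitz probability density $k$ supported in the unit ball, it gives
$$F(z)=\mathbb E\,\frac{k(Z_j)\,\mathbf 1\{H_j\le z\}}{S(\|Z_j\|^2+H_j)}.$$
Define $\hat F_n$ by replacing the expectation with the sample mean, $S(t)$ with the fraction of indices for which $\|Z_j\|^2+H_j\ge t$, and each $(Z_j,H_j)$ with its estimate from (5). This construction commutes with a shift of the weights, so $\mu_F$ plays no role.

As in Theorem 4, the segments are linked with probability tending to one. By Lemma 4, the largest error in the estimated pairs is $O_{\mathbb P}(R^{-1/2}\log N)$. Only terms with $\|Z_j\|^2+H_j\le3$ contribute. Uniformly over $\mathcal F$, the function $F$ is Lipschitz, and $S$ is Lipschitz and bounded below on $[0,4]$.

Empirical distribution functions with bounded weights converge uniformly at the square-root rate. The estimated indicators lie between the true indicators at slightly shifted values of $z$. Together these facts give $\operatorname{dist}(\hat F_n,F)=O_{\mathbb P}(R^{-1/2}\log N)$ uniformly over $\mathcal F$, which proves (9). With known generators no linking is needed, and we may take $R=l_n/3$.

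*Two hypotheses.* We use Le Cam's two-point method with an oscillating perturbation, as is customary in deconvolution [4]. Take $h_*=1/2$. By a *bump* we mean a rescaled translate of $\exp(-1/(1-h^2))\mathbf 1\{|h|<1\}$.

Let $f_{\rm red}\le\gamma$ be a bump supported within $\delta_0$ of $1/2$. Let $\bar f$ be the convolution of the uniform density on $[1/4,3/4]$ with a bump supported in $[-1/8,1/8]$, scaled so that $f_{\rm red}+\bar f$ has mass $\gamma$. Both functions satisfy $\int(f^{(j)})^2/f<\infty$ for every $j$; for $\bar f$ this follows from the Cauchy-Schwarz inequality.

Choose $\omega\in4\pi\mathbb N$ with $\omega\sim N^{1/2+\delta/2}$. The Fourier transform of $\bar f$ vanishes at $\omega$. So for every $\theta$, the density
$$f_\theta(h)=f_{\rm red}(h)+\bar f(h)\big(1+\sin(\omega h+\theta)\big)$$
defines an element $F_\theta$ of $\mathcal F$.

Integration by parts gives
$$F_\pi(h)-F_0(h)=2\omega^{-1}\bar f(h)\cos(\omega h)+O(\omega^{-2}).$$
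This difference has supremum norm of order $1/\omega$ and integral $O(\omega^{-2})$. Suppose $\sup_h|F_0(h+z)-F_\pi(h)|\le\varepsilon<\gamma$. Then $|z|\le1$, and integrating over $h$ gives $\gamma|z|\le2\varepsilon+O(\omega^{-2})$. Since $F_0$ is Lipschitz, $\sup|F_0-F_\pi|\le11\varepsilon+O(\omega^{-2})$.

Hence $\operatorname{dist}(F_0,F_\pi)\ge c/\omega$, which is of larger order than $N^{-1/2-\delta}$. To prove (10), it remains to show that the total variation distance between the two laws of the observation tends to zero.

*Compartments.* Assume first that $N=e^{\gamma\Phi(K_n)}$. Color the points red or blue according to the two summands of $f_\theta$. Take equally spaced integer sites with spacing of order $w$ and disjoint holes.

Fix a non-zero smooth function $0\le\chi\le1$ of the coordinates $(\xi,\zeta)$ of a chain, supported within $\delta_0$ of the reference chain. Independently *accept* each gate with a red chain, with probability $\chi$. Acceptance involves no weights, because all weights lie in $(0,1)$ and red weights are within $\delta_0$ of $h_*$. The sites are accepted independently, with probability at least $N^{-1-o(1)}$ by the calculation leading to (6).

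Condition on the set of accepted sites, and on the locations and colors of all points outside the accepted chains. The law of these data does not depend on $\theta$. Given them, the accepted chains and all remaining weights are independent. Each accepted chain has a fixed smooth, compactly supported density in the coordinates $(\xi,\zeta,h)$.

A *compartment* is the set of inner points with $\|x^\perp\|\le c\log N$ between two consecutive accepted gates. We consider those from the last accepted plug to the left of $W_n$ up to the first one to its right. Since $l_n\le N^{O(1)}$, union bounds show that the conditioning data have the following properties with probability tending to one.

- There are $N^{O(1)}$ compartments.
- Each has length at most $N^{1+\delta/4}$ and contains at most $M:=N^{1+\delta/2}$ points.
- Along all of them, the balls of Step 2 above, now with radius $\log N$, are occupied.

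For large $c$, the last property ensures that each compartment satisfies the assumption on $\mathcal M$ in Lemma 5, whatever the weights. By statement 2 of that lemma, the observation depends only on the chains and on the weights in the compartments.

*Changing the phase.* We switch $\theta$ from $0$ to $\pi$ in one compartment at a time. Fix everything except the weights in this compartment and its two chains. Let $P_\theta$ be the law of these remaining variables. For an event $\mathcal A$ determined by the observation, put $G(\theta)=P_\theta(\mathcal A)$.

Let $P_{\theta,z}$ be the image of $P_{\theta+\omega z}$ under the move of Lemma 5 with the constant function $g=z$. The move preserves the observation, so
$$G(\theta+\omega z)=P_{\theta,z}(\mathcal A)\qquad\text{for }|z|\le c_0. \tag{11}$$
Under $P_{\theta,z}$, a red weight has density proportional to $f_{\rm red}(h-z)$. A blue weight has density proportional to $\bar f(h-z)(1+\sin(\omega h+\theta))$. The oscillating factor no longer depends on $z$, and neither do the normalizing constants.

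Write $f_{i,z}$ for the density of the $i$-th weight, and put $u_{i,j}=\partial_z^jf_{i,z}/f_{i,z}$ at $z=0$. For $j\ge1$ these variables are centered, and their second moments are bounded uniformly in $\omega$ and $\theta$.

By Leibniz's rule, the $r$-th derivative of $\prod_if_{i,z}$ at $z=0$, divided by this product, is a sum of at most $M^r$ terms $\prod_iu_{i,j_i}$ with $\sum_ij_i=r$. Two terms are orthogonal unless they involve the same set of indices $i$ with $j_i\ge1$. Each term is thus non-orthogonal to only $O_r(1)$ others. The sum therefore has $L^2$ norm $O_r(M^{r/2})$, and so the derivative has $L^1$ norm $O_r(M^{r/2})$.

The $z$-derivatives of the two chain densities are bounded in $L^1$, uniformly in $w$, by the smoothness of $\Gamma_g^\pm$. Differentiating (11) $r$ times at $z=0$ now gives $\sup|G^{(r)}|=O_r((\sqrt M/\omega)^r)$.

The function $G$ is $2\pi$-periodic, so each of its derivatives has a zero in every period. Hence
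$$|G(\pi)-G(0)|\le(2\pi)^r\sup|G^{(r)}|=O_r\big(N^{-r\delta/4}\big).$$
Summing over the $N^{O(1)}$ compartments and taking $r$ large shows that the total variation distance tends to zero.

Finally, suppose that $N=l_n$. With probability tending to one, the locations ensure that only points within distance $c\log N$ of $W_n$ can affect the observation, and that there are at most $M$ of them. Adding a constant to their weights leaves their cells unchanged. The same calculation then applies with one compartment and no chains. ∎
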